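# A Complexity Trichotomy for Strategy Selection in Influence Diagrams with Fixed Tables and Action Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the complexity of solving Limited Memory Influence Diagrams by the tables from which they are built. Fix any finite set of rational probability and utility tables on a finite domain, and allow arbitrary nonnegative utility weights and arbitrary action costs, written in binary. Under polynomial-time Turing reductions, finding an optimal strategy is polynomial, NP-equivalent or NP^PP-equivalent. The last case holds as soon as an observation has positive value in a single diagram over the given tables. This condition is decidable. At bounded treewidth, the problem is NP-equivalent when the condition holds and polynomial when it fails. For binary variables and decisions without observations, we give an explicit classification into four levels, and a dichotomy at bounded treewidth. We apply the results to an effects-based planning model.

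## 1 INTRODUCTION

An influence diagram describes a decision problem by a graph and by tables attached to its nodes [8]. In a *Limited Memory Influence Diagram* (LIMID) [11], a decision sees only its own parents, so the model covers teams and forgetful agents. *Strategy selection* asks for decision rules of largest expected utility. De Campos and Ji [5] recast this task as credal network inference. They showed that its threshold version is NP^PP-complete, and NP-complete at bounded induced width. Their application, a model of Effects-based Operations (EBO), uses only a few very regular tables and a cost for each action. A worst-case theorem over all tables does not tell us whether models of that kind are hard.

We settle the complexity for every finite set of rational tables, which we call a *language*. Throughout, utilities may be given nonnegative weights, actions may be given arbitrary costs, and reductions are Turing reductions. Our main result, Theorem 12, says that there are two kinds of languages. In the first kind, no observation ever has value, and strategy selection is polynomial or NP-equivalent. In the second kind, both hardness results of [5] already hold for that one language. A test in linear algebra tells the two kinds apart.

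The EBO model is *simultaneous*: its decisions observe nothing [22]. For simultaneous diagrams on binary variables, Theorem 8 gives a finer classification that can be read off the tables. Theorem 1 identifies, on every finite domain, the languages that admit an additive approximation scheme on all graphs when the observations cannot be affected by actions, assuming NP ⊄ BPP.

Earlier work mostly restricts the graph. Soluble diagrams of bounded width can be solved by local updates [11], and their structure also helps integer programming [16]. Mauá, de Campos and Zaffalon gave an approximation scheme for bounded width and bounded domains, and proved hardness for very simple graphs [13, 14]. Their reductions manufacture tables from the input, which a fixed language does not permit. Classification by language goes back to Schaefer [17]. The closest results we know concern valued constraints, which have no chance nodes or observations [9, 10], and counting and inference, which have no decisions [4, 6]. We use [9, 10] directly. Other borrowed ideas are credited where they appear.

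Section 2 fixes the model and Section 3 treats complementarity. Section 4 classifies binary simultaneous diagrams, and Section 5 uses that classification to prove the main result. Section 6 returns to the EBO model and Section 7 concludes.

## 2 INFLUENCE DIAGRAMS

Let Ω be a finite set with at least two elements. A *language* L = (Γ, Φ) consists of a finite set Γ of rational conditional probability tables g(a | x), with a ∈ Ω and x ∈ Ω^k, and a finite set Φ of functions Ω^k → ℚ. The arity k may vary. An *L-diagram* is a directed acyclic graph with three types of nodes:

1. A *chance node* takes values in Ω according to a table of Γ, applied to an ordered list of distinct parents.
2. A *decision node* takes values in Ω and observes its parents.
3. A *utility node* has no children. It carries either wφ, with φ ∈ Φ and rational w ≥ 0, or an *action cost*, which is any rational function of one decision node.

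A *policy* assigns an action to each configuration of a decision's parents. A *strategy* Δ has one policy per decision, and EU(Δ) is the expected sum of the utilities. Randomizing does not increase the maximum, MEU, so all strategies are pure. The task is to output a strategy attaining MEU. Numbers are written in binary, and the input size includes the number of policy entries.

The *width* is the treewidth of the moral graph, with all arcs included. A problem is *C-equivalent* if it is solvable in polynomial time with an oracle in C and is C-hard under polynomial-time Turing reductions. "Polynomial at bounded width" refers to every fixed bound. "NP-equivalent at bounded width" refers to every fixed bound above a constant depending on L.

The upper bounds are those of [5]. One can compute EU(Δ) with a #P oracle, and in polynomial time at bounded width. Binary search and prefix search then find an optimal strategy with an NP^PP oracle, or with an NP oracle whenever evaluation is polynomial.

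We use three conventions.

**Priorities.** Given two groups of utility nodes, we can compute an integer M of polynomial length such that, under every strategy, each group's expectation is a multiple of 1/M and lies in [−M, M]. Multiplying the first group by 2M² + 1 gives it lexicographic priority. We use a constant number of priority levels.

**Constants.** We assume that Γ contains the parentless tables that output a fixed value. Such a node can be replaced by a parentless decision with a top-priority cost. Adding these tables changes none of the conditions defined below.

**Value functions.** A *value function* is the expected utility of a simultaneous L-diagram without action costs, as a function of the actions. Fixing some arguments of a value function gives another. Any distinct nodes of a diagram may be substituted for the arguments of a value function V, using a fresh copy of its chance and utility nodes. This adds the expectation of V at those nodes to EU.

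For example, take Ω = {0,1}, a fair coin and the utility xy. Simultaneous diagrams over this language are minimum cut problems. We will see that allowing observations makes them NP^PP-equivalent.

## 3 COMPLEMENTARY LANGUAGES

Given a linear order on Ω, a function f is *supermodular* if f(x ∧ y) + f(x ∨ y) ≥ f(x) + f(y), with coordinatewise minimum and maximum. This holds exactly when it holds for every restriction of f to two arguments [19]. We call L *complementary* if one linear order makes all its value functions supermodular.

We need two published results.

**(F1)** A rational supermodular function on a product of finite chains can be maximized in polynomial time from a value oracle. This is submodular minimization over a ring family [18].

**(F2)** Let Λ be a finite set of rational functions on powers of Ω, and suppose that no linear order makes them all supermodular. Then it is NP-hard to maximize an unweighted sum of members of Λ and {0,1}-valued unary functions. Indeed, [10] proves hardness unless there is a symmetric tournament pair, and [9, Appendix A] obtains a linear order from such a pair.

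Suppose L is not complementary. Choose for each order a two-argument value function that is not supermodular. By (F2), strategy selection is NP-hard, even for simultaneous L-diagrams. A term with a repeated argument is simply an action cost.

Call a chance node *exogenous* if no decision is among its ancestors. Let R be the sum, over utility nodes, of the difference between the largest and smallest entries.

**Theorem 1.** *Consider L-diagrams whose decisions observe only exogenous nodes.*

*(a) If L is complementary, strategy selection is solvable in polynomial time with an oracle for EU, hence in polynomial time at bounded width. On all graphs, a randomized algorithm with expected running time polynomial in the input size and 1/ε returns Δ with E[EU(Δ)] ≥ MEU − εR.*

*(b) If L is not complementary, no such randomized algorithm exists unless NP ⊆ BPP.*

*Proof.* (a) Regard a strategy as the vector b ∈ Ωⁿ of its policy entries. Condition on all exogenous nodes, whose law does not depend on b. Each decision then reads one fixed entry of its own policy. The conditional expected utility is a value function of these entries plus unary costs, so it is supermodular in b. Its average EU is supermodular too, and (F1) applies.

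For the approximation we use the standard stochastic gradient method for the Lovász extension [1, 7]. Write Ω = {0, …, k} and m = nk. Let P consist of the points p ∈ [0,1]^m with p_{i1} ≥ … ≥ p_{ik} for each i. Round p to a strategy by drawing θ uniformly from (0,1) and setting b_i = #{t : p_{it} ≥ θ}. The mean of EU under this rounding is concave on P and has maximum MEU. A supergradient consists of the m successive increments of EU along the chain of strategies obtained by sorting the coordinates of p [1].

Two forward simulations give an unbiased estimate of each increment, with absolute value at most R. The estimated supergradient has norm at most R√m, and P has diameter at most √m. Projected stochastic ascent for N steps therefore has expected error O(mR/√N) at its average iterate. Take N = O(m²/ε²) and round that iterate.

(b) In the instances from (F2), each constant node serves one term of bounded size, so a bounded cost fixes it. Thus R is polynomial, and distinct expected utilities differ by at least a constant. With inverse-polynomial ε, Markov's inequality shows that the algorithm returns an optimum with probability at least 3/4. □

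### 3.1 BINARY VARIABLES

When Ω = {0,1}, we write g(x) for g(1 | x) and identify each table with its multilinear polynomial. Let ∂_i denote differentiation in x_i. A function is increasing if all ∂_i f ≥ 0 on the cube, and supermodular if all ∂_i∂_j f ≥ 0. Decreasing and submodular functions satisfy the reverse inequalities. An *affine* function has degree at most one.

**Proposition 2.** *A binary language is complementary if and only if one of the following holds.*

- *(C0) All members of Φ are constant.*
- *(C1) All members of Γ and Φ are affine.*
- *(C2) Γ is increasing and affine, and Φ is supermodular.*
- *(C3) Γ and Φ are both increasing and supermodular.*
- *(C4) Γ is increasing and submodular, and Φ is decreasing and supermodular.*

The sufficiency argument is essentially Wellman's propagation of synergies [21]. It is also related to the theorem of Mossel and Roch [15].

*Proof.* Case (C0) is trivial. In the other cases, start from the total utility and sum out the chance nodes in reverse topological order. Let V⁰ and V¹ be the current function with the next node set to 0 and 1. Let g be that node's table and put W = V¹ − V⁰. The new function is V′ = V⁰ + gW. In case (C1), W is constant, so V′ remains affine.

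For the other cases, fix all but two arguments, show those two as subscripts, and put Df = f₁₁ − f₁₀ − f₀₁ + f₀₀. Then

$$DV'=(1-g_{00})DV^0+g_{00}DV^1+(g_{10}-g_{00})(W_{11}-W_{10})+(g_{01}-g_{00})(W_{11}-W_{01})+W_{11}Dg .$$

Supermodularity of the current function makes W increasing, so the first four terms are nonnegative. The last is zero in (C2), and its two factors have the same sign in (C3) and (C4). Since g is increasing, V′ also inherits the monotonicity required in (C3) or (C4). This proves sufficiency.

Conversely, let L be complementary and suppose (C0) and (C1) fail. Members of Φ are value functions, so they are supermodular. Some utility has a unary restriction ℓ with nonzero slope. Some member of Γ ∪ Φ has a restriction h(x,y) with nonzero xy coefficient. Thus h or ℓ∘h is a value function H whose xy coefficient is nonzero, hence positive.

If a table of Γ had a unary restriction u with negative slope, H(u(x), y) would not be supermodular. So Γ is increasing, and if it is affine we have (C2). Otherwise consider all compositions ℓ∘h of a unary restriction from Φ with a two-argument restriction from Γ. The slope of ℓ times the xy coefficient of h is always nonnegative, and each factor can be nonzero. All nonzero factors therefore have the same sign, which gives (C3) or (C4). □

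## 4 STRATEGY SELECTION WITHOUT OBSERVATIONS

In this section Ω = {0,1} and diagrams are simultaneous. Call Γ *rigid* if one of the following holds.

- (R1) Every table is {0,1}-valued.
- (R2) Every table depends on at most one argument.
- (R3) For one τ ∈ {0, ½, 1}, every table has the form τ + a∏_{i∈I}(x_i − τ), where a and I depend on the table.

The three cases of (R3) are conjunctions that may fail, disjunctions that may fire spontaneously, and noisy parities. Tractable inference for conjunctive and disjunctive networks appears in [4].

**Lemma 3.** *If Γ is rigid or affine, EU is computable in polynomial time. If Γ is rigid, strategy selection is polynomial at bounded width.*

*Proof.* Let k be the largest arity in Φ. For affine Γ, it suffices to compute E∏_{v∈A}x_v for all sets with |A| ≤ k. Replace the topologically last chance node of A by its table. This gives a linear combination of moments of sets of size at most k whose chance nodes are all earlier. There are polynomially many such sets.

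For rigid Γ we construct a deterministic diagram on the same graph, with modified utility tables and the same EU. Nonserial dynamic programming [2] solves that diagram at bounded width. Case (R1) needs no change.

In case (R2), the arcs that matter form a forest. Let each chance node copy its parent in the forest, and set chance roots to 0. The original expectation of a utility depends only on the decisions at the roots of its parents' trees. It can be tabulated by inference in the forest.

In case (R3), put s_v = x_v, 1 − 2x_v or 1 − x_v for τ = 0, ½ or 1, respectively. Then E[s_v | parents] is a constant times ∏_{i∈I}s_i. Define the deterministic nodes by ŝ_v = ∏_{i∈I}ŝ_i, with ŝ = s at decisions. Eliminating chance nodes from last to first, and using s² = s or s² = 1, gives

$$E\prod_{v\in A}s_v=\alpha_A\prod_{v\in A}\hat s_v .$$

Here α_A is computed in polynomial time and does not depend on the actions. Expand each utility in these monomials and rescale its coefficients. □

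### 4.1 GATES

A *gate* is a network of Γ-tables with input nodes and one output chance node. We identify it with the probability of output 1 as a function of the inputs. A *coin* is a gate without inputs. On independent inputs, a gate's mean output is its polynomial evaluated at the input means.

**Lemma 4.** *If Γ is not rigid, there are*

- *a gate T(x) = τ + β(x − τ) with 0 < |β| < 1,*
- *a unary gate S with nonzero slope and S(τ) ≠ τ, and*
- *a gate h(x,y) that depends on both inputs and, if Γ is not affine, has nonzero xy coefficient.*

*Proof.* Suppose that all unary gates have slope 0 or ±1. Adjacent entries of a table then differ by 0 or ±1, so each table is constant or {0,1}-valued. Since (R1) fails, there is a coin p ∈ (0,1).

Let f be a {0,1}-valued table, and let u and v be values of ∂_i f at adjacent points. Feeding the coin into the coordinate where the points differ gives a unary gate with slope (1 − p)u + pv. Hence u and v are both zero or both nonzero. Each ∂_i f therefore vanishes everywhere or nowhere, and f is a parity or a negated parity. This gives (R3) with τ = ½, a contradiction. So T exists.

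The coins T^m(0) and T^m(1) take infinitely many values. Suppose S does not exist. Feeding coins into all arguments of g ∈ Γ except x_i shows that

$$\partial_i g\cdot\bigl(g|_{x_i=\tau}-\tau\bigr)$$

vanishes on an infinite grid, and so identically. Thus x_i − τ divides g − τ whenever g depends on x_i. It follows that g = τ + a∏_{i∈I}(x_i − τ).

Since (R3) fails, τ ∉ {0, ½, 1}. Since (R2) fails, setting arguments to 0 gives a gate τ + a′(x − τ)(y − τ) with a′ ≠ 0. Feed it two separate copies of T with a common input x. For x ∈ {0,1}, the result is

$$\tau+a'\beta^2(x-\tau)^2=\tau+a'\beta^2\bigl((1-2\tau)(x-\tau)+\tau(1-\tau)\bigr).$$

This has nonzero slope and moves τ, a contradiction.

Finally, some g has ∂_i g · ∂_j g ≠ 0 with i ≠ j. Choose a point of the grid where this polynomial is nonzero, and feed the corresponding coins into the other arguments to obtain h. If Γ is not affine, use a nonzero ∂_i∂_j g instead. □

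If L is not complementary, it has a value function

$$H(x,y)=\alpha+\alpha'x+\alpha''y-\delta xy,\qquad\delta>0. \tag{1}$$

Action costs turn H(d, d′) into a reward for d ≠ d′. By giving such rewards priority, we may provide each decision d_i with a partner d̄_i = 1 − d_i.

### 4.2 BOUNDED WIDTH

A long chain of noisy gates usually depends on the decisions in a complicated nonlinear way. We avoid this by letting a decision exchange the order of two affine maps. The exchange alters their combined offset but preserves their combined slope.

**Lemma 5.** *If L is not complementary and Γ is not rigid, strategy selection is NP-hard at bounded width.*

*Proof.* Write h(x,y) = a + bx + cy + exy and s(y) = b + ey. Then s is not identically zero and (c,e) ≠ (0,0). We may assume s(τ) ≠ 0, since otherwise we can use h(x, S(y)).

For a unary gate J(x) = k₀ + kx, put B(x; y, y′) = h(J(h(x,y)), y′). Its slope in x is k s(y)s(y′), and expansion gives

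$$B(x;y,y')-B(x;y',y)=\kappa\,(y'-y),\qquad \kappa=c+ek_0+(ea-bc)k .$$

As an affine function of (k₀, k), κ is not identically zero. The gates T and T² give distinct points on the line k₀ + kτ = τ, and S gives a point off it. One of these three choices of J thus has κ ≠ 0. Fix it, and note that k ≠ 0.

A *block* is the gate B(x; T^m(z̄), T^m(z)), where z and z̄ are partner decisions. If its input has mean x, its output has mean

$$\rho_mx+\mu_m+\kappa\beta^mz ,$$

where ρ_m and μ_m do not depend on z. Since ρ_m tends to k s(τ)² ≠ 0, there are m₀ ≥ 1 and a rational ρ > 0 with ρ ≤ |ρ_m| ≤ 1 for all m ≥ m₀. A chain of blocks starting from a constant has a mean output that is exactly affine in the decisions.

Take a SUBSET SUM instance with positive integers a₁, …, a_n ≤ A and target t. Let ν be the least integer with (1 − |β|)^ν A ≤ 1/(4n), and set

$$\varepsilon=|\kappa|\,|\beta|^{m_0}\rho^{n\nu}/A .$$

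Build a chain backwards from its output. For i = 1, …, n, start with r = εa_i and repeat the following while r > ε/(4n).

1. Let σ be the product of the slopes of the blocks already placed.
2. Choose the least m ≥ m₀ with |σκβ^m| ≤ r.
3. Prepend a block with this m. Choose z ∈ {d_i, d̄_i} so that the block adds |σκβ^m| to the coefficient of d_i in the final output.
4. Subtract |σκβ^m| from r.

As long as fewer than nν blocks have been placed, |σκβ^{m₀}| ≥ εA ≥ r. The choice of m then gives |σκβ^m| ≥ |β|r. So r shrinks by a factor of at most 1 − |β| at each step, and each i needs at most ν blocks. Also |κβ^m| ≥ |β|ε/(4n), so m is polynomial. The resulting chain has mean

$$F(d)=F_0+\sum_i w_id_i,\qquad |w_i-\varepsilon a_i|\le\varepsilon/(4n).$$

Feed two copies of the chain, sharing only the decisions, into (1). The expected utility is α + (α′ + α″)F − δF². Since F is affine, action costs turn this into

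$$\text{constant}-\delta\Bigl(\sum_i w_id_i-\varepsilon t\Bigr)^2 .$$

The expression in parentheses has absolute value at most ε/4 if Σa_i d_i = t, and at least 3ε/4 otherwise. An optimal strategy therefore solves the instance.

To bound the width, sweep both chains together, one block at a time, and sweep each T^m one copy of T at a time. The blocks for each i are consecutive. We need retain only d_i, d̄_i and a constant number of other nodes. □

### 4.3 ARBITRARY GRAPHS

The next lemma uses polynomial interpolation in the manner of Valiant [20].

**Lemma 6.** *Let Γ be neither rigid nor affine. Given a Boolean circuit C(d,r), one can construct in polynomial time gates F_j and rationals γ_j such that, for all d and uniformly random r,*

$$\Pr_r[C(d,r)=1]=\sum_j\gamma_jF_j(d).$$

*Proof.* Temporarily allow the formal tables T_λ(x) = τ + λ(x − τ) for every rational λ. Define the output of a network by the usual sum of products. Every row still sums to one, so nodes can be summed out as usual.

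Write S(x) = τ + t + s(x − τ), where t and s are nonzero. The affine map τ + u + v(x − τ) equals T_v if u = 0, and equals T_{u/t} ∘ S ∘ T_{vt/(us)} otherwise. So all rational affine maps are available, including the constant ½. With h = a + bx + cy + exy and e ≠ 0,

$$h(x-c/e,\;y-b/e)=a-bc/e+exy .$$

One more affine map gives NAND(x,y) = 1 − xy.

The acceptance probability of C is therefore the output of a formal network with polynomially many nodes, say N. This network uses tables of Γ and tables T_{λ₁}, …, T_{λ_q}, where q and the λ_i depend only on Γ. Replace each λ_i by an indeterminate z_i. The output becomes a polynomial of degree at most N in each z_i. At every point of {β, …, β^{N+1}}^q it is the output of a true gate, because T_{β^m} = T^m. Lagrange interpolation on this grid gives coefficients of polynomial length that do not depend on d. □

The coefficients γ_j have both signs, while utility weights must be nonnegative. Partner decisions overcome this obstacle.

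**Lemma 7.** *Suppose there is a coin p ∈ (0,1). Given a gate F(d₁, …, d_n), one can construct in polynomial time a nonnegative combination of gates in d and d̄ that differs from −F(d) by a constant whenever d̄ = 1 − d.*

*Proof.* Let F^i be F with independent p-coins at its first i inputs. Write F^{i−1}[z] for F^{i−1} with z at input i, and put η = 1/min(p, 1 − p). We have

$$F^{i-1}[d_i]+F^{i-1}[\bar d_i]=F^{i-1}[0]+F^{i-1}[1],\qquad F^i=pF^{i-1}[1]+(1-p)F^{i-1}[0].$$

Hence

$$-F^{i-1}=F^{i-1}[\bar d_i]+(\eta p-1)F^{i-1}[1]+(\eta(1-p)-1)F^{i-1}[0]-\eta F^i .$$

Only the last coefficient is negative. Applying the identity for i = 1, …, n leaves 3n terms with nonnegative coefficients and the constant −ηⁿFⁿ. □

**Theorem 8.** *Let L be a binary language with a nonconstant member of Φ. Strategy selection in simultaneous L-diagrams with action costs has the following complexity.*

| | Γ rigid or affine | Γ neither rigid nor affine |
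|---|---|---|
| **L complementary** | polynomial | #P-equivalent |
| **L not complementary** | NP-equivalent | NP^PP-equivalent |

*At bounded width it is polynomial if L is complementary or Γ is rigid, and NP-equivalent otherwise.*

*Proof.* All upper bounds follow from Section 2, Theorem 1 and Lemma 3. NP-hardness follows from (F2) and, at bounded width, from Lemma 5. It remains to prove hardness in the right column. Let ℓ be a unary value function with nonzero slope.

The value function ℓ∘h has a nonzero xy coefficient. Feed it a decision d and a coin of unknown probability F. With a suitable action cost, the expected utility is a constant plus a known nonzero multiple of (F − θ)d, for any chosen θ. An optimal strategy thus compares F with θ. Since F has a known denominator of polynomial length, binary search determines it. Lemma 6, for circuits without d-inputs, now solves #SAT.

Suppose in addition that L is not complementary. E-MAJSAT asks whether Pr_r[C(d,r) = 1] > ½ for some d, where r has m ≥ 1 bits. It is NP^PP-complete [12]. Add a decision d₀ and consider

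$$\Pr_r[d_0\wedge C(d,r)=1]-\bigl(\tfrac12+2^{-m-1}\bigr)d_0 .$$

Every maximizer has d₀ = 1 in a yes-instance and d₀ = 0 in a no-instance. Lemma 6 writes the first term as a signed combination of gates. Introduce partners by (1). Lemma 7, multiplied by −1 if necessary, lets us give every coefficient the sign of the slope of ℓ, at the price of an additive constant. Nonnegative multiples of ℓ then realize the combination. The constant does not affect the maximizers, so it need not be computed. □

## 5 STRATEGY SELECTION WITH OBSERVATIONS

We return to an arbitrary finite Ω and allow arbitrary observations.

### 5.1 INERT LANGUAGES

Fix an equivalence relation on Ω and a representative of each class. Let K be a linear space of functions Ω → ℚ that vanish on the representatives. Call f *split* if

$$f(x)=f_0(x)+\sum_i\psi_i(x_i),\qquad\psi_i\in K,$$

where f₀ depends only on the classes of its arguments. The *potentials* ψ_i are unique: ψ_i(a) is the change in f when argument i moves from the representative of a to a. For a table g, put (gψ)(x) = Σ_a g(a | x)ψ(a).

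We call L *inert* if the relation and K can be chosen so that:

- (I1) for each g ∈ Γ, the classes of the parents determine the class of the child with certainty;
- (I2) every φ ∈ Φ is split;
- (I3) gψ is split for all g ∈ Γ and ψ ∈ K.

This property is decidable. Try each relation satisfying (I1). Check that every utility has a decomposition of the displayed form, and let K be the span of the potentials. Then decompose gψ for each g and each ψ in a basis of K, adding the new potentials to K. Reject the relation if some decomposition does not exist. The space K can grow at most |Ω| times.

For Ω = {0,1} there are only two relations. So a binary language is inert exactly when Γ is deterministic, or Φ is constant, or Γ and Φ are both affine.

**Lemma 9.** *Let L be inert. For any L-diagram, let W(d) be the expected utility of taking the fixed actions d. Every strategy satisfies EU(Δ) = E_Δ[W(actions)], so some strategy that ignores all observations is optimal. The function W can be evaluated in polynomial time, and maximized in polynomial time at bounded width.*

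*Proof.* By (I2), the total utility is a sum of action costs, terms that depend only on classes, and one potential ψ_v(x_v) per chance or decision node. Process the chance nodes in reverse topological order. If v has table g, then under every strategy

$$E[\psi_v(x_v)]=E[(g\psi_v)(x_{\mathrm{pa}(v)})].$$

By (I3), we may replace ψ_v by a class term on the parents of v and additions to their potentials. Each resulting potential is a sum, over directed paths, of fixed linear maps applied in succession to an initial potential. The numbers therefore have polynomial length.

At the end, only class terms and unary functions of decisions remain. By (I1), the classes of all chance nodes are determined by the actions. The remaining sum is thus a function of the actions alone, and taking constant strategies identifies it with W. One forward pass evaluates it. Every term and every class constraint lies on a clique of the moral graph, so dynamic programming [2] maximizes it at bounded width. □

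**Lemma 10.** *If L is not inert, there are a row μ of a table in Γ, values a and b in its support, a value function H(x,y), and values c and e such that*

$$H(a,c)-H(a,e)\ne H(b,c)-H(b,e). \tag{2}$$

*Proof.* Write a ≈ b if V(a,y) − V(b,y) is independent of the remaining arguments y for every value function V. This is an equivalence relation. Replacing arguments by representatives one at a time decomposes every value function into a class term and potentials. Let K be the span of all these potentials. Then every value function is split, and (I2) holds.

Suppose the support of every row lies within one class. For a value function V and a table g, the function

$$V'(x,y)=\sum_u g(u\mid x)V(u,y),$$

with fresh arguments x, is again a value function. Let x and x′ have the same classes, and let u and u′ lie in the supports of their rows. None of

$$V(u,y)-V'(x,y),\qquad V'(x,y)-V'(x',y),\qquad V'(x',y)-V(u',y)$$

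depends on y. Adding them shows that u ≈ u′, which proves (I1).

Now let ψ be the first potential of V, and fix y at representatives. By (I1), V′(x,y) differs from (gψ)(x) by a function of the classes of x. Since V′ is split, so is gψ. Linearity gives (I3), so L is inert, a contradiction.

Some row therefore has inequivalent values a and b in its support. For some V, the difference V(a,y) − V(b,y) changes when one coordinate of y changes from c to e. Fix the other coordinates to obtain H. □

### 5.2 FROM ONE USEFUL OBSERVATION TO ARBITRARY CIRCUITS

Inequality (2) lets us enforce implications between decisions, but implications alone cannot express disjunctions. We obtain a disjunction by requiring the decisions to transmit a random bit through several channels, each open only when one literal is true.

**Lemma 11.** *If L is not inert, observations have positive value in some L-diagram. Moreover, strategy selection is NP^PP-hard, and NP-hard at bounded width, even when no decision observes more than six nodes.*

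*Proof.* Take μ, H, a, b, c and e from Lemma 10. We use three priority levels. At the first, action costs restrict each decision to {a,b}, making it *type A*, or to {c,e}, making it *type B*. By (2), we can label each pair by 0 and 1 so that, on these values,

$$H(Y,Z)=\delta YZ+\text{an affine function},\qquad\delta>0 .$$

The second level consists of the following terms.

*Implications.* For Y of type A and Z of type B, action costs turn H into −δY(1 − Z) or −δZ(1 − Y). These have maximal expectation exactly when Y ≤ Z, respectively Z ≤ Y, almost surely. Together they enforce equality.

*Random bits.* Let X be a fresh chance node with law μ, obtained by giving its table constant parents. Let a type B decision Z observe X. The function f(x) = H(x,1) − H(x,0) has f(a) ≠ f(b). Choose a rational θ between these two values and outside the range of f. The utility H(X,Z) − θZ has maximal expectation exactly when Z is almost surely the indicator of f(X) > θ. Then Z is a bit with a fixed probability q ∈ (0,1). No constant policy does as well, which proves the first assertion.

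*Clauses.* Let Y₁, …, Y_k be of type A, with k ≤ 3. We wish to enforce that, almost surely, Y_i = t_i for some i. Add a fresh random bit Z. For each i, add a type B decision M_i observing Z and Y_i. Require M_i ≤ Y_i if t_i = 1, and M_i ≥ Y_i if t_i = 0. Finally, add a type A decision G observing all M_i and Y_i, and require G = Z. Nothing outside this construction observes its new nodes.

If the clause holds almost surely, these requirements can be met. Put M_i = Z when Y_i = t_i, and M_i = Y_i otherwise. Let G copy M_i for the first i with Y_i = t_i.

Conversely, suppose the clause fails with positive probability. On that event the implications force M_i = Y_i = 1 − t_i for every i, so G is constant. But Z is nonconstant and independent of the Y_i. Hence G ≠ Z with positive probability.

Now let L_q be the binary language with tables NAND, the constants and a coin of probability q, and with the utility x. It is not complementary, and its tables are neither rigid nor affine. By Theorem 8, its simultaneous diagrams are NP^PP-hard, and NP-hard at bounded width.

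Given such a diagram, turn each chance and decision node into a type A decision:

- An original decision remains parentless.
- A constant is fixed by a first-level cost.
- A coin observes a fresh random bit and is required to equal it.
- A node z = NAND(x,y) observes x and y, and is subject to the clauses x ∨ z, y ∨ z and ¬x ∨ ¬y ∨ ¬z.

The original utilities become action costs, and form the third level.

For every choice of the original decisions, all second-level terms can be maximized at once. Every optimal strategy must therefore maximize each of them, and so reproduces the distribution of the original diagram. The third level then selects optimal original decisions.

Each node acquires a construction of constant size, attached only to that node and its parents. Adding one bag per construction to a tree decomposition shows that bounded width is preserved. □

**Theorem 12.** *Let L be any finite rational language on a finite domain, and consider L-diagrams with action costs and arbitrary observations.*

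*(a) If L is inert and complementary, strategy selection is polynomial.*

*(b) If L is inert and not complementary, it is NP-equivalent.*

*(c) If L is not inert, it is NP^PP-equivalent.*

*At bounded width it is polynomial in cases (a) and (b), and NP-equivalent in case (c). Inertness is decidable. It holds exactly when, in every L-diagram, deleting all observations leaves MEU unchanged.*

*Proof.* For inert L, Lemma 9 reduces the task to maximizing W, which is a value function plus action costs and can be evaluated in polynomial time. Part (a) follows from (F1), and part (b) from (F2) and Section 2. Part (c) follows from Lemma 11 and Section 2. The statements on width and on deleting observations follow from Lemmas 9 and 11. Decidability was shown in Section 5.1. □

Proposition 2 makes the boundary between (a) and (b) explicit for binary variables. No effective criterion covers all domains.

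**Proposition 13.** *Given Ω and an inert language on Ω, it is undecidable whether the language is complementary.*

*Proof.* It is undecidable whether a rational probabilistic automaton accepts some word with probability greater than a given rational θ [3]. Let Q be its set of states and take Ω = Q ∪ {⊥, ⊤}.

One table has two parents. It draws an initial state if both are ⊤, and otherwise outputs ⊥. Each letter has a unary table that performs its transition on Q and sends other values to ⊥. The only utility is θ − 1 on accepting states, θ on the rest of Q, and 0 elsewhere. This language is inert, with classes Q, {⊥} and {⊤}, and with K as large as possible.

Trace a utility node back through the unary tables. Its expectation either depends on at most one decision or is a nonnegative multiple of

$$(\theta-\Pr[w\text{ is accepted}])\cdot\mathbf 1[x=y=\top]$$

for a word w. Every word can occur. If all these coefficients are nonnegative, any order with ⊤ last makes the language complementary. If one is negative, the points (⊤,⊥) and (⊥,⊤) violate supermodularity in every order. □

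## 6 EBO PLANNING

In the model of [5], an action raises the probability of its immediate outcome. Every other table is an increasing convex function of the number of parents achieved. The main goal uses the sequence 0, 0.3, 0.6, 1, and the subgoals use 0, 0.5, 1. The intermediate nodes use max(0, 1 − j/2), where j parents have failed. All these tables are increasing and supermodular, as is the reward for the goal. The language satisfies (C3), and the main goal's table shows that it is neither rigid nor affine.

Simultaneous models built from these tables can therefore be solved exactly in polynomial time at bounded width. This holds even though single policy updating stops at about −55 on the instance in [5], where the optimum is about 156. On arbitrary graphs, exact selection is #P-equivalent, and Theorem 1 gives a randomized approximation with any prescribed additive error εR. Both algorithms still apply if decisions observe exogenous conditions.

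Two small changes each make the problem NP^PP-equivalent, and NP-equivalent at bounded width. One is to add a disjunction table, so that two actions can substitute for each other (Theorem 8). The other is to allow unrestricted observations (Theorem 12).

The positive results also cover interval probabilities in simultaneous diagrams. Suppose each table may be chosen between a lower and an upper table, and the lower tables together with Φ satisfy (C3). Simulate the lower model and any admissible model with the same uniform random number at each node. By induction in topological order, every chance variable is at least as large in the second model. The lower tables are thus a worst case for every strategy, and Theorem 1 applies to finding a maximin strategy.

## 7 CONCLUSION

For every finite rational language with action costs, we have determined the complexity of strategy selection, on arbitrary graphs and at bounded width. One useful observation is enough to produce both hardness results of de Campos and Ji. Unless P = NP, a tractable class in which information matters must therefore restrict more than its tables and impose more than a generous fixed bound on width. Complementary tables with exogenous observations give one such class at bounded width.

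Our reductions use free action costs and, apart from those based on (F2), weights written in binary. We do not classify languages without action costs or with unary weights. The exact classification of simultaneous diagrams is proved only for binary variables, and extending it to larger domains remains open.
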